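# The Exact Price of Batching in Reconnaissance Attacks with Small Link Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Max-Crawling, the model of social network reconnaissance due to Li, Smith and Thai, an attacker learns the topology only by waiting for responses to friend requests. We determine how much each wait is worth when link probabilities are small. We assume unit costs, fixed acceptance probabilities, no retries, and independent responses and links. Every link to a target has probability at most $\eta$. Every target either refuses all requests or is worth at least six times as much as a friend than as a friend of a friend.**

**For every fixed $r$, the worst-case ratio between the best $r$-batch strategy and the best sequential strategy tends, as $\eta\to0$, to exactly**

$$1-\exp\big(1-(1+1/r)^r\big).$$

**This is the known $1-1/e$ for one batch and about $0.713$ for two, and it increases to $1-e^{1-e}\approx0.821$. Equal batches, each chosen by one linear program, attain it. Exceeding $1-e^{1-e}$ by a constant requires $n^{\Omega(1)}$ batches on some networks of $n$ users, even with unlimited computation. For networks with many interchangeable users, we also find the exact budget with which $r$ batches recover a $1-\epsilon$ fraction of the sequential benefit.**

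***Index Terms*—Adaptivity Gap; Batch Strategies; Stochastic Coverage; Reconnaissance Attacks.**

## I. Introduction

The vulnerability of an online social network to reconnaissance depends on how many friend requests an attacker needs and on how long the attack lasts. These two quantities compete. An accepted request exposes new links, which help in choosing later requests, but only if the attacker waits for the response. Li, Smith and Thai [1] formalized this conflict as the Max-Crawling problem. They asked how often the topology must be observed and how large the batches should be.

They stated that a batch strategy keeps a fraction $1-e^{-(1-1/e)^2}\approx0.33$ of the optimal sequential benefit. With independent outcomes, one batch already keeps $1-1/e$, and this is tight even when all link probabilities are small [3]. To our knowledge, no better worst-case guarantee against the sequential optimum has been published for any bounded number of batches. These results do not tell us what a second batch is worth, or whether a few dozen batches are as good as a sequential attack.

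We answer both questions when the attacker knows link probabilities but considers no single link to a target likely. This is the situation in sparse random graph models. We use the basic setting of [1], with unit costs, fixed acceptance probabilities and no retries, and we add one condition on the benefits (Definition 1). The ratios below are limits as the largest probability of a link to a target tends to zero.

Our contributions are the following.

- We give a polynomial-time strategy whose batches have prescribed sizes $k_1,\dots,k_r$, summing to the budget $K$. It obtains a fraction $1-\exp\big(1-\prod_i(1+k_i/K)\big)$ of the optimal sequential benefit.
- We prove that this fraction is optimal for every choice of proportions. Equal batches are therefore best in the worst case, and choosing the sizes adaptively does not help.
- We show that the ratio reaches a plateau. With $\lceil1/\epsilon\rceil$ batches it is within $\epsilon$ of $1-e^{1-e}$. With $n^{\delta}$ batches, for some $\delta=\delta(\epsilon)>0$, it is still at most $1-e^{1-e}+\epsilon$.
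- When users come in large classes of twins, the formula remains exact for larger budgets. Recovering $1-\epsilon$ of the sequential benefit then takes a budget factor of $\ln(1/\epsilon)$ with one batch, and a factor tending to $\ln(1+\ln(1/\epsilon))$ as the number of batches grows.

**Related Work.** Sequential reconnaissance was studied in [2] and its batch version in [1]. Asadpour and Nazerzadeh [3] proved that the one-batch gap of stochastic submodular maximization is $e/(e-1)$. Their example has small probabilities, so the case $r=1$ of our formula is known. Our model contains influence maximization on one-directional bipartite graphs, whose one-batch gap was studied by Fujii and Sakaue [5] and determined by Chen and Peng [4]. Recent bounds for general graphs [6] also concern a single batch.

For adaptive submodular objectives [7], Chen and Krause [8] compare batch greedy with the best batch policy. Esfandiari, Karbasi and Mirrokni [9] obtain $1-1/e-\epsilon$ of the sequential optimum in polylogarithmically many batches. Trade-offs between rounds and cost are known for stochastic submodular cover [10], [11].

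We borrow several tools. Exponential thresholds come from online matching with vanishing probabilities [12], [13]. Replaying an optimal policy on resampled outcomes is standard in adaptivity gaps, see for example [14]. Our analysis instead replays it on the *same* thresholds as the batch strategy. Our hard instance uses the principle that a coarse labeling looks homogeneous at most scales, which appears in ordering problems [15] and in prediction [16]. The constant $1-e^{1-e}$ has appeared before as an impossibility bound for online bipartite matching [17].

**Organization.** Section II gives the model and proves the limit on all batch strategies. Section III describes the algorithm and Section IV analyzes it. Section V combines the two bounds, and Section VI concludes.

## II. Problem Setting and the Limit of Batching

### A. Network Model

The network is a directed graph on a set $V$ of $n$ users. Edge $(u,v)$ is present with probability $p_{uv}$, and user $u$ accepts a request with probability $q(u)$. These events are mutually independent, and their probabilities are known.

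### B. Attacker Model

A *strategy* sends requests in batches, at most one request per user. After each batch it observes the responses and the edges leaving its new friends. It may be randomized, and it may choose the contents and size of each batch from all earlier observations. It is *sequential* if every batch has size one.

A user is *reached* if a present edge leads to it from a friend. As in [1], the attacker gains:

- $B_f(u)$ for each friend $u$;
- $B_{fof}(v)\le B_f(v)$ for each reached user $v$ who is not a friend;
- $B_e(u,v)$ for each present edge leaving a friend.

All benefits are nonnegative. We write $f(\pi)$ for the expected benefit of strategy $\pi$, and $\mathrm{OPT}$ for its maximum over sequential strategies with at most $K$ requests.

### C. Preliminaries and Problem Definitions

Put $w_v=B_{fof}(v)$, and call $v$ a *target* if $w_v>0$.

**Definition 1.** *For $0<\eta\le1/2$, an instance is $\eta$-admissible if every target $v$ satisfies:*

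1. *$p_{uv}\le\eta$ for all $u$;*
2. *$q(v)=0$ or $B_{fof}(v)\le B_f(v)/6$.*

The *load* of an edge into a target is $h_{uv}=-\ln(1-p_{uv})$. It is at most $\kappa:=2\eta$. A fixed set of friends with total load $W$ on $v$ reaches $v$ with probability $1-e^{-W}$. Define

$$g_u=q(u)\Big(B_f(u)-w_u+\sum_vp_{uv}B_e(u,v)\Big),$$

$$D(\pi)=\mathbb E\sum_{u\text{ requested}}g_u,\qquad C(\pi)=\sum_vw_v\Pr[v\text{ is reached}].$$

The difference $f-D-C$ is the expected total $w$-weight of the friends that are not reached. Condition 2 gives $w_u\le(B_f(u)-w_u)/5$ for every possible friend $u$. Hence

$$D(\pi)+C(\pi)\le f(\pi)\le\tfrac65D(\pi)+C(\pi).\tag{1}$$

**Definition 2.** *Two users are twins if they have the same $q$, the same $g$, and the same edge probability to every target. An instance is $m$-rich if every user with $q>0$ lies in a class of at least $m$ twins.*

Finally, let

$$G(y)=1-\exp(1-e^y),\qquad y\ge0.$$

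We have $G'(y)=e^{y+1-e^y}\in(0,1]$ and $G''=(1-e^y)G'\le0$. So $G$ is increasing, concave and 1-Lipschitz, with $G(0)=0$ and $G(1)=1-e^{1-e}<5/6$.

### D. A Limit on All Batch Strategies

**Theorem 1.** *For all $\epsilon>0$ and $\beta\ge1$ there is $\delta>0$ with the following property. For every $\eta\in(0,1/2]$ there are $\eta$-admissible, $\beta K$-rich instances, with $K$ arbitrarily large, such that $1-\epsilon\le\mathrm{OPT}\le1$ and*

$$f(\pi)\le G\Big(\mathbb E\sum_i\ln(1+k_i/K)\Big)+\epsilon$$

*for every strategy $\pi$ that always sends at most $\beta K$ requests in at most $n^\delta$ batches. Here $k_1,k_2,\dots$ are the possibly random batch sizes of $\pi$.*

**Construction.** Take a complete $b$-ary tree of depth $d$, with $b\ge2$, and call its leaves *slots*. The children of a node $z$ are $z1,\dots,zb$. Put

$$N=b^3,\qquad \nu=\lceil1/\eta\rceil,\qquad K=\nu b^d,\qquad \sigma_a=\frac{b-a+1}{b}\quad(1\le a\le b).$$

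For a node $z$ of depth $j$, let $K_z=\nu b^{d-j}$.

Each internal node $z$ of depth $j$ owns a set $T_z$ of $N$ targets. They have $q=0$ and $B_f=B_{fof}=1/(db^jN)$, so the total weight of all targets is 1.

The other users are *helpers*, with $q=1$. A helper's *type* consists of a slot and one set $R_z\subseteq T_z$ for each of the $d$ internal nodes $z$ above that slot. If the slot lies under $za$, we require $|R_z|=\sigma_aN$, and the helper has load $1/(K_z\sigma_a)$ on each member of $R_z$. There are $\lceil\beta K\rceil$ helpers of each type. All other edge probabilities and benefits are zero.

Every load is at most $b/K_z\le1/\nu$, so the instance is $\eta$-admissible. It is $\beta K$-rich by construction. Moreover $n\le Nb^d+\lceil\beta K\rceil b^d2^{Nd}$, so $\ln n\le2Nd$ for large $d$.

Let $\mathbb E_z$ denote the average over a uniform depth in $\{0,\dots,d-1\}$ and a uniform node $z$ of that depth. Let $\mathbb E_a$ denote the average over $a\in\{1,\dots,b\}$. The benefit of an execution is $\mathbb E_z[\text{reached fraction of }T_z]$.

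A sequential strategy can use the helpers with large sets $R_z$ first and those with small sets last, at every scale simultaneously. We will see that a strategy with few batches must mix them at almost every scale.

**Lemma 1.** $\mathrm{OPT}\ge1-(2+\ln b)/b$.

*Proof.* Visit the slots from left to right and send $\nu$ requests in each. On entering the subtree of $za$, fix a set $R_z$ of size $\sigma_aN$ that contains as many unreached targets as possible. Use it throughout that subtree.

Fix $z$ and index its phases by $j=b-a+1$, which runs from $b$ down to 1. Phase $j$ puts total load $1/j$ on each member of $R_z$. Let $U_j$ be the unreached fraction of $T_z$ before phase $j$, and let $U_0$ be the final fraction. Given the past, $U_{j-1}$ has variance at most $1/(bN)=b^{-4}$. Its mean is

$$U_j-\min(U_j,j/b)(1-e^{-1/j})\le\frac{j-1}b+\Big(U_j-\frac jb\Big)^++\frac1{2jb}.$$

Here we used that the left side increases with $U_j$, and that $1-e^{-t}\ge t-t^2/2$. Thus phase $j$ raises $\mathbb E(U_j-j/b)^+$ by at most $1/(2jb)+b^{-2}$. Since $U_b=1$, summing gives $\mathbb EU_0\le(1+\ln b)/(2b)+1/b$. □

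Now consider an execution with $r$ batches, some possibly empty, and at most $\beta K$ requests. For any node $z$, let $K_z\mu_z(i)$ be the number of helpers in batch $i$ whose slots lie in the subtree of $z$. Then $\mu_z(i)=\mathbb E_a\mu_{za}(i)$ for internal $z$, and $\mathbb E_z\mu_z(i)\le k_i/K$. Define

$$\Delta_z(i)=\mathbb E_a|\mu_{za}(i)-\mu_z(i)|,\qquad\Delta_z=\sum_i\Delta_z(i).$$

**Lemma 2.** *In every such execution,*

$$\mathbb E_z\min(\Delta_z,1)\le2\beta d^{-1/4}+\beta\sqrt{2\ln r/d}.$$

*Proof.* For any nonnegative function $\Phi$ on the nodes, telescoping over the depths gives

$$\mathbb E_z\big[\Phi(z)-\mathbb E_a\Phi(za)\big]\le\Phi(\mathrm{root})/d.\tag{2}$$

Let $t_z=\sum_i\mu_z(i)$, so $\mathbb E_zt_z=t_{\rm root}\le\beta$. Let $P_z=\mu_z/t_z$, a distribution on the batches, chosen arbitrarily if $t_z=0$. The triangle inequality gives $\Delta_z\le\Delta'_z+\Delta''_z$, where

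$$\Delta'_z=\mathbb E_a|t_{za}-t_z|,\qquad\Delta''_z=\mathbb E_a\,t_{za}\|P_{za}-P_z\|_1.$$

For the first term, put $J_z=\sqrt{t_z}-\mathbb E_a\sqrt{t_{za}}\ge0$. By Cauchy–Schwarz,

$$(\Delta'_z)^2\le\mathbb E_a(\sqrt{t_{za}}-\sqrt{t_z})^2\cdot\mathbb E_a(\sqrt{t_{za}}+\sqrt{t_z})^2\le2\sqrt{t_z}J_z\cdot4t_z.$$

By (2), $\mathbb E_zJ_z\le\sqrt\beta/d$. Using $\min(x,1)\le\sqrt x$ and Hölder's inequality,

$$\mathbb E_z\min(\Delta'_z,1)\le8^{1/4}\beta^{3/8}(\sqrt\beta/d)^{1/4}\le2\beta d^{-1/4}.$$

For the second term, let $H$ denote entropy. Since $t_zP_z=\mathbb E_at_{za}P_{za}$,

$$\mathbb E_a\,t_{za}\,\mathrm{KL}(P_{za}\|P_z)=t_zH(P_z)-\mathbb E_a\,t_{za}H(P_{za}).$$

By (2), this averages over $z$ to at most $\beta\ln r/d$. Pinsker's inequality $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$ and Cauchy–Schwarz now give $\mathbb E_z\Delta''_z\le\beta\sqrt{2\ln r/d}$. □

We measure progress on $T_z$ with the potential

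$$\psi(x)=\min\{\ln(1-\ln x),\ \beta+1\},\qquad\psi(0)=\beta+1.$$

Let $Q=\exp(e^{\beta+1}-1)\ge\beta+1$. The function $\psi$ is constant on $[0,1/Q]$. On $[1/Q,1]$ it satisfies $G(\psi(x))=1-x$, $|\psi'|\le Q$ and $\psi''\le Q^2$. Its derivative jumps downward at $1/Q$. So $\psi(x)-Q^2x^2$ is concave on $[0,1]$, and

$$\psi(x)\le\psi(\bar x)+\psi'(\bar x)(x-\bar x)+Q^2(x-\bar x)^2\tag{3}$$

for all $x,\bar x\in[0,1]$, with a one-sided derivative where needed.

**Lemma 3.** *Fix a strategy with $r$ batches and an internal node $z$. Let $U_i$ be the unreached fraction of $T_z$ after batch $i$. Then*

$$\mathbb E\,\psi(U_r)\le\mathbb E\Big[\sum_i\ln(1+\mu_z(i))+Q\min(\Delta_z,1)\Big]+\frac Q{\sqrt N}+\frac{Q^2}N.$$

*Proof.* Condition on the past and on the contents of batch $i$. Write $U=U_{i-1}$, and let $\bar U_i$ be the conditional mean of $U_i$.

Suppose first that $U>1/Q$. Batch $i$ has $\mu_{za}(i)K_z/b$ helpers under $za$. Each of them puts load $1/(K_z\sigma_a)$ on at most $\min(\sigma_a,U)N$ unreached members of $T_z$. The average load $\bar W$ on an unreached member therefore satisfies

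$$\bar W\le\mathbb E_a\Big[\mu_{za}(i)\min\Big(\frac1U,\frac1{\sigma_a}\Big)\Big]\le\mu_z(i)(1-\ln U)+Q\Delta_z(i).$$

The last step uses

$$\mathbb E_a\min(1/U,1/\sigma_a)\le\int_0^1\min(1/U,1/s)\,ds=1-\ln U.$$

Jensen's inequality gives $\bar U_i\ge Ue^{-\bar W}$. Hence $1-\ln\bar U_i\le(1-\ln U)\big(1+\mu_z(i)+Q\Delta_z(i)\big)$, and so

$$\psi(\bar U_i)\le\psi(U_{i-1})+\ln(1+\mu_z(i))+Q\Delta_z(i).$$

This also holds when $U\le1/Q$, since $\psi$ is then already at its maximum.

Apply (3) and sum over $i$, starting from $\psi(1)=0$. We obtain

$$\psi(U_r)\le\sum_i\ln(1+\mu_z(i))+Q\Delta_z+|Y|,$$

where $Y=\sum_i\big[\psi'(\bar U_i)(U_i-\bar U_i)+Q^2(U_i-\bar U_i)^2\big]$. Since $\psi\le Q$, we may replace $\Delta_z$ here by $\min(\Delta_z,1)$.

Targets are reached independently, so the conditional variance of $U_i$ is at most $(U_{i-1}-\bar U_i)/N$. The expectations of these bounds sum to at most $1/N$. The linear terms of $Y$ are martingale differences, so $\mathbb E|Y|\le Q/\sqrt N+Q^2/N$. □

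*Proof of Theorem 1.* Let $y=\mathbb E\sum_i\ln(1+k_i/K)\in[0,\beta]$. We claim that for every $x\in[0,1]$,

$$1-x\le G(y)+G'(y)(\psi(x)-y).$$

For $x\ge1/Q$ this is the tangent inequality for $G$. For $x<1/Q$ the right side is at least 1, because $\psi(x)-y\ge1$ and $G'(y)=e^y(1-G(y))$.

Apply the claim to the final unreached fraction of $T_z$, and average over $z$ and over executions. By Jensen's inequality, $\mathbb E_z\ln(1+\mu_z(i))\le\ln(1+k_i/K)$. Also $r\le n^\delta$ implies $\ln r/d\le2N\delta$. Lemmas 2 and 3 therefore give

$$f(\pi)\le G(y)+\frac Q{\sqrt N}+\frac{Q^2}N+2Q\beta\big(\sqrt{N\delta}+d^{-1/4}\big).$$

Choose $b$ so that $(2+\ln b)/b\le\epsilon$ and $Q/\sqrt N+Q^2/N\le\epsilon/3$. Then choose $\delta$ so that $2Q\beta\sqrt{N\delta}\le\epsilon/3$. Neither choice depends on $\eta$. Every sufficiently large $d$ now works, and Lemma 1 gives the bound on $\mathrm{OPT}$. □

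## III. A Batch Strategy with Capped Loads

### A. Algorithm Overview

The algorithm keeps each target *open* or *closed*, and it chooses each batch to put load on the open targets. Its distinctive feature is a cap on the load that a target may be credited with in one batch. When a target receives more, the algorithm may leave it open even though it has been reached.

The following informal picture explains the cap. Suppose a target is reached when its load passes a hidden exponential threshold of mean 1. With capped loads, closed targets have low thresholds, so a sequential strategy would have spent little on them. A target that is still open after load $\ell$ has expected threshold $1+\ell$, and a sequential strategy must spend that much to reach it. An $\alpha$ fraction of that strategy's requests should then supply load $\alpha(1+\ell)$. Each batch thus multiplies $1+\ell$ by $1+\alpha$.

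Fix positive integers $k_1,\dots,k_r$. Put $\alpha_i=k_i/K$ and $\beta=\sum_i\alpha_i$. For a mean-one exponential variable $\theta$, define

$$\ell_i=\prod_{j\le i}(1+\alpha_j)-1,\qquad m_i=\ell_i-\ell_{i-1}=\alpha_i(1+\ell_{i-1}),\qquad\varphi_i=\frac{1-e^{-m_i}}{m_i},$$

$$\omega_i=\mathbb E[\theta\mid\theta\le\ell_i],\qquad\gamma_i=\prod_{j=i+1}^r(1-\varphi_j\alpha_j\omega_{j-1}),$$

with $\ell_0=\omega_0=0$. The numbers $\varphi_i$, $\varphi_i\alpha_i$, $\omega_i$ and $\gamma_i$ all lie in $[0,1]$. The cap in batch $i$ is $m_i$, and the ratio we aim for is

$$\rho=1-e^{-\ell_r}=G\Big(\sum_i\ln(1+\alpha_i)\Big).$$

### B. Batch Selection Procedure

Batch $i$ is drawn from a *pool* $V_i$. The pools are disjoint and are formed at the start, in one of two ways.

- **Case (a): $\beta=1$.** Each user independently joins $V_i$ with probability $\alpha'_i=(\alpha_i-K^{-1/3})^+$, and joins no pool with the remaining probability.
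- **Case (b): $\beta\ge1$ and the instance is $\beta K$-rich.** Pool $V_i$ receives $k_i$ members of each twin class with $q>0$.

For $x\in[0,1]^{V_i}$, let $M_v(x)=\sum_ux_uq(u)h_{uv}$. Batch $i$ is obtained from the problem

$$\max\Big\{\sum_ug_ux_u+\gamma_i\varphi_i\sum_{v\text{ open}}w_v\min(M_v(x),m_i)\ :\ x\in[0,1]^{V_i},\ \sum_ux_u\le k_i\Big\}.\tag{4}$$

This is a linear program, with one extra variable for each open target. Let $\mathrm{LP}_i$ denote its value.

We round with the following known result [18]. Given $x\in[0,1]^{V_i}$ with $\sum_ux_u\le k$ for an integer $k$, one can sample in polynomial time a set $F$ with $|F|\le k$, $\Pr[u\in F]=x_u$, and $\Pr[u,u'\in F]\le x_ux_{u'}$ for $u\ne u'$.

**Algorithm 1: Capped-Batch**

1. Form the pools and declare every target open.
2. For $i=1,\dots,r$:
   - Solve (4) and round the solution to a set $F_i$.
   - Send requests to $F_i$ and observe the outcome.
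   - For each open $v$, let $W_v$ be the sum of $h_{uv}$ over the users $u\in F_i$ who accepted.
   - If one of these users has a present edge to $v$, close $v$, independently, with probability $(1-e^{-\min(W_v,m_i)})/(1-e^{-W_v})$.

The running time is polynomial if real arithmetic is treated as exact.

## IV. Theoretical Performance Analysis

Throughout this section the instance is $\eta$-admissible. Let $\pi^*$ be an optimal sequential strategy. We may assume that it never requests a user with $q=0$. Write $D=D(\pi^*)$, $C=C(\pi^*)$ and $c_v=\Pr[\pi^*\text{ reaches }v]$.

For Algorithm 1, let $D_i=\mathbb E\sum_{u\in F_i}g_u$, and let $A_i$ be the expected weight of the closed targets after batch $i$. Closed targets are reached. By (1), the expected benefit of the algorithm is at least $\sum_iD_i+A_r$.

### A. Two Executions on the Same Thresholds

The *record* $\mathcal H_i$ consists of the pools, together with the requests, responses and closings of the first $i$ batches. It does not include the edges themselves. The next batch depends only on the record and on fresh coins. Given the past and the responses to batch $i$, open targets close independently, with probabilities $1-e^{-\min(W_v,m_i)}$.

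By memorylessness, the following process generates records with the same law. Draw independent mean-one exponential thresholds $\theta_v$. Give each target a credit $\lambda_v$, initially zero. In batch $i$, add $\min(W_v,m_i)$ to the credit of each open target, and close it if $\lambda_v\ge\theta_v$. We work with this process from now on.

**Lemma 4.** *For every target $v$ and every $i\ge0$:*

1. *if $v$ is open after batch $i$, then $\mathbb E[\theta_v\mid\mathcal H_i]\le1+\ell_i$;*
2. *$\mathbb E[\theta_v\mathbf 1(v\text{ closed after batch }i)]\le\omega_i\Pr[v\text{ closed after batch }i]$.*

*Proof.* A record restricts each threshold to an interval and carries no other information about the thresholds. For an open target the interval is $(\lambda_v,\infty)$, and $\lambda_v\le m_1+\dots+m_i=\ell_i$. This proves part 1.

For part 2, fix all randomness except $\theta_v$. Let $\lambda\le\ell_i$ be the credit that $v$ would have after batch $i$ if $\theta_v$ were infinite. The actual execution agrees with that one until $v$ closes. So $v$ is closed after batch $i$ exactly when $\theta_v\le\lambda$. Finally, $\mathbb E[\theta\mid\theta\le\lambda]$ increases with $\lambda$. □

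For the analysis only, we define a *hidden run* of $\pi^*$. It uses the same thresholds. Its responses $\hat X_u\in\{0,1\}$ and its other coins are independent of everything else.

The run keeps a load $\Lambda_v$ for each target, initially zero. When $u$ accepts, $\Lambda_v$ increases by $h_{uv}$. If the run has not yet reached $v$, it declares $(u,v)$ present exactly when the new load is at least $\theta_v$. All other edges are drawn with fresh coins.

Let $O$ be the set of users requested in this run. Let $s_{uv}$ be the increase in $\min(\Lambda_v,\theta_v)$ caused by the request to $u$, with $s_{uv}=0$ for $u\notin O$. Put $L_v=\sum_us_{uv}$. Then

$$0\le s_{uv}\le\hat X_uh_{uv}\le\kappa,\qquad L_v\le\theta_v.$$

**Lemma 5.** *The transcript of the hidden run has the law of a real execution of $\pi^*$, and $\mathbb EL_v=c_v$. Given a transcript in which $v$ is not reached, $\theta_v-L_v$ is exponential with mean one.*

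*Proof.* By induction and memorylessness, given the transcript so far, the residuals $\theta_v-\Lambda_v$ of the unreached targets are independent mean-one exponentials. Each edge is therefore declared present independently, with probability $1-e^{-h_{uv}}=p_{uv}$. This proves the first and last claims.

When $u$ accepts and $v$ is still unreached, the conditional mean of $s_{uv}$ is $\mathbb E\min(\theta,h_{uv})=p_{uv}$. This is also the conditional probability that $v$ is first reached at that step. Summing over the steps gives $\mathbb EL_v=c_v$. □

### B. Analysis of Capped-Batch

Put $\tau=2K^{-1/3}+2\sqrt\kappa$ in case (a), and $\tau=0$ in case (b).

**Lemma 6.** $\ \mathbb E\,\mathrm{LP}_i\ge(\alpha_i-\tau)(D+\gamma_i\varphi_iC)-\gamma_i\varphi_i\alpha_i\omega_{i-1}A_{i-1}$.

*Proof.* Write $\alpha=\alpha_i$ and $\mathcal H=\mathcal H_{i-1}$. We will construct a feasible $x$, determined by $\mathcal H$, and random variables $Z_v\ge0$ such that

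$$\mathbb E\sum_ug_ux_u\ge(\alpha-\tau)D,\tag{5}$$

$$M_v(x)\ge\mathbb E[Z_v\mid\mathcal H],\tag{6}$$

$$\mathbb E\min(Z_v,\alpha\theta_v)\ge(\alpha-\tau)c_v.\tag{7}$$

These three inequalities suffice. If $v$ is open before batch $i$, Lemma 4(1) gives $m_i\ge\mathbb E[\alpha\theta_v\mid\mathcal H]$. With (6), this implies $\min(M_v(x),m_i)\ge\mathbb E[\min(Z_v,\alpha\theta_v)\mid\mathcal H]$. By (7) and Lemma 4(2),

$$\begin{aligned}\mathbb E[\mathbf 1(v\text{ open})\min(M_v(x),m_i)]&\ge\mathbb E\min(Z_v,\alpha\theta_v)-\alpha\,\mathbb E[\theta_v\mathbf 1(v\text{ closed})]\\&\ge(\alpha-\tau)c_v-\alpha\omega_{i-1}\Pr[v\text{ closed}].\end{aligned}$$

Multiplying by $\gamma_i\varphi_iw_v$, summing over $v$ and adding (5) gives the lemma.

*Case (b).* For each twin class $S$ and each $u\in S\cap V_i$, set $x_u=\mathbb E[\,|O\cap S|\mid\mathcal H]/K$. Since $|O|\le K$ and $|S\cap V_i|=k_i$, this vector is feasible, and (5) holds with equality.

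The response $\hat X_u$ is independent of the pair consisting of $\mathcal H$ and the event $u\in O$. Hence $M_v(x)=\alpha\,\mathbb E[\sum_{u\in O}\hat X_uh_{uv}\mid\mathcal H]$. Taking $Z_v=\alpha L_v$ gives (6), and (7) follows from Lemma 5.

*Case (a).* Let $O_i$ consist of the first $k_i$ users of $V_i$ requested in the hidden run, or all of them if there are fewer. Set

$$x_u=\Pr[u\in O_i\mid\mathcal H],\qquad Z_v=\sum_{u\in O_i}s_{uv}.$$

This $x$ is feasible. The response $\hat X_u$ is independent of the pair consisting of $\mathcal H$ and the event $u\in O_i$, which gives (6).

The pools are independent of the thresholds and the hidden run. Fix the latter two and a user $u\in O$. If $\alpha'_i>0$, the number of earlier users of $O$ that lie in $V_i$ has mean at most $k_i-K^{2/3}$ and variance at most $K$. By Chebyshev's inequality, it reaches $k_i$ with probability at most $K^{-1/3}$. So $u\in O_i$ with probability at least

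$$\alpha'_i(1-K^{-1/3})\ge\alpha-2K^{-1/3},$$

a bound that is trivial when $\alpha'_i=0$. This proves (5), and it shows that $\mathbb EZ_v\ge(\alpha-2K^{-1/3})c_v$.

For (7), it remains to prove $\mathbb E(Z_v-\alpha\theta_v)^+\le2\sqrt\kappa\,c_v$. Let $\xi=\sum_{u\in V_i}s_{uv}-\alpha'_iL_v$. Given the thresholds and the hidden run, $\xi$ has mean zero and variance at most $\alpha\kappa L_v$. Moreover,

$$(Z_v-\alpha\theta_v)^+\le\big(\xi-\alpha(\theta_v-L_v)\big)^+.$$

Let $\mathcal R$ be the event that the hidden run reaches $v$. By Cauchy–Schwarz, its contribution to the expectation is at most

$$\sqrt{\alpha\kappa}\;\mathbb E\big[\mathbf 1_{\mathcal R}\sqrt{L_v}\big]\le\sqrt{\alpha\kappa}\sqrt{\Pr[\mathcal R]\,\mathbb EL_v}=\sqrt{\alpha\kappa}\,c_v.$$

Outside $\mathcal R$, the variable $\xi$ is determined by the transcript and the pools. Given these, $\theta_v-L_v$ is a mean-one exponential by Lemma 5. Since $\int_0^\infty(\xi-\alpha t)^+e^{-t}dt\le\xi^2/(2\alpha)$, this event contributes at most $\mathbb E\xi^2/(2\alpha)\le\kappa c_v/2$. As $\alpha,\kappa\le1$, the two contributions total at most $2\sqrt\kappa\,c_v$. □

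**Lemma 7.** *Let $\zeta_i=\min(1,\sqrt{\kappa/\alpha_i})$. Then*

$$D_i+\gamma_i(A_i-A_{i-1})\ge(1-\zeta_i)\,\mathbb E\,\mathrm{LP}_i.$$

*Proof.* We first show that if $W\ge0$ has mean $M$ and variance at most $\kappa M$, and $m\ge\kappa$, then

$$\mathbb E\min(W,m)\ge\big(1-\sqrt{\kappa/m}\big)\min(M,m).\tag{8}$$

If $M>m$, replace $W$ by $mW/M$, which has mean $m$ and variance at most $\kappa m$. So we may assume $M\le m$, and we must show that $\mathbb E(W-m)^+\le M\sqrt{\kappa/m}$.

- If $M\ge m/4$, then $\mathbb E(W-m)^+\le\frac12\mathbb E|W-M|\le\frac12\sqrt{\kappa M}\le M\sqrt{\kappa/m}$.
- If $M<m/4$, apply $(t-s)^+\le t^2/(4s)$ with $t=W-M$ and $s=m-M$. This gives $\mathbb E(W-m)^+\le\kappa M/(3m)\le M\sqrt{\kappa/m}$.

This proves (8).

The lemma is trivial if $\zeta_i=1$, so assume $m_i\ge\alpha_i>\kappa$. Condition on $\mathcal H_{i-1}$, and let $x$ be the solution of (4). The load $W_v$ has mean $M_v(x)$. Its terms are at most $\kappa$ and have nonpositive covariances, so its variance is at most $\kappa M_v(x)$.

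By concavity, $1-e^{-t}\ge\varphi_it$ on $[0,m_i]$. By (8), an open target therefore closes with probability at least $(1-\zeta_i)\varphi_i\min(M_v(x),m_i)$. The rounding preserves $\sum_ug_ux_u$ in expectation. Summing over targets and taking expectations completes the proof. □

Small budgets need no feedback.

**Lemma 8.** *If $K\le\eta^{-3/4}$, one batch of at most $K$ requests, computable in polynomial time, has expected benefit at least*

$$(1-\eta^{1/4})(D+C)\ge(5/6-\eta^{1/4})\,\mathrm{OPT}.$$

*Proof.* Give user $u$ the score $g_u+q(u)\sum_vw_vp_{uv}$, and request the $K$ users of highest score (all users, if $n<K$). By the union bound, their total score is at least $D+C$. If $s\le K\eta$ is the sum of $q(u)p_{uv}$ over these users, they reach target $v$ with probability at least $s-s^2/2\ge(1-\eta^{1/4})s$. Now apply (1). □

**Theorem 2.** *Consider an $\eta$-admissible instance and positive integers $k_1,\dots,k_r$ with sum $\beta K$. Let $\rho=1-\exp\big(1-\prod_i(1+k_i/K)\big)$. There is a polynomial-time strategy $\pi$, with at most $k_i$ requests in batch $i$, such that:*

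*(a) if $\beta=1$, then $f(\pi)\ge(\rho-7r\eta^{1/4})\,\mathrm{OPT}$;*

*(b) if $\beta\ge1$ and the instance is $\beta K$-rich, then $f(\pi)\ge(\rho-\sqrt{2r\beta\eta})\,\mathrm{OPT}$.*

*Proof.* Since $\beta\ge1$, concavity gives $\rho\le G(\beta)\le\beta G(1)\le5\beta/6$. In particular, Lemma 8 settles (a) when $K\le\eta^{-3/4}$. In all other cases, let $\pi$ be Algorithm 1.

Combine Lemmas 6 and 7, using $\zeta_i\alpha_i\le\sqrt{\kappa\alpha_i}$ and $\gamma_{i-1}=\gamma_i(1-\varphi_i\alpha_i\omega_{i-1})$. This gives

$$D_i+\gamma_iA_i-\gamma_{i-1}A_{i-1}\ge(\alpha_i-\tau-\sqrt{\kappa\alpha_i})(D+\gamma_i\varphi_iC).\tag{9}$$

To sum these inequalities, put $a_i=1-e^{-\ell_i}$. Integration gives $1-\omega_ia_i=e^{-\ell_i}(1+\ell_i)$. Hence

$$a_i-a_{i-1}=e^{-\ell_{i-1}}\varphi_im_i=\varphi_i\alpha_i(1-\omega_{i-1}a_{i-1}).$$

It follows that $\gamma_ia_i-\gamma_{i-1}a_{i-1}=\gamma_i\varphi_i\alpha_i$, and so $\sum_i\gamma_i\varphi_i\alpha_i=a_r=\rho$.

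Now sum (9) over $i$, using $A_0=0$, $\gamma_r=1$, $\gamma_i\varphi_i\le1$ and $\sum_i\sqrt{\alpha_i}\le\sqrt{r\beta}$. We obtain

$$f(\pi)\ge\sum_iD_i+A_r\ge\beta D+\rho C-\big(r\tau+\sqrt{r\beta\kappa}\big)(D+C).\tag{10}$$

By (1), $\beta D+\rho C\ge\rho(\frac65D+C)\ge\rho\,\mathrm{OPT}$, and $D+C\le\mathrm{OPT}$. In case (b), the coefficient of the error term is $\sqrt{2r\beta\eta}$. In case (a) we have $K>\eta^{-3/4}$, so it is at most $r(2\eta^{1/4}+3\sqrt{2\eta})\le7r\eta^{1/4}$. □

**Remark.** Condition 2 of Definition 1 enters only through the upper bound in (1). Without it we still have $\mathrm{OPT}\le D+C+K\max_vw_v$. By (10) and the first bound of Lemma 8, Theorem 2 then holds for arbitrary benefits $B_{fof}\le B_f$, with an additional additive loss of $K\max_vw_v$.

## V. Consequences for Network Vulnerability

### A. The Number and Size of Batches

Let $\Gamma(r,\eta)$ be the infimum, over $\eta$-admissible instances with $\mathrm{OPT}>0$, of the best ratio $f(\pi)/\mathrm{OPT}$ attainable with at most $K$ requests in at most $r$ batches. The batch sizes may be chosen adaptively.

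**Theorem 3.** *For every $r\ge1$,*

$$\lim_{\eta\to0}\Gamma(r,\eta)=\rho_r:=1-\exp\big(1-(1+1/r)^r\big).$$

*Moreover, for every $\epsilon>0$ and with budget $K$:*

1. *$\lceil1/\epsilon\rceil$ batches achieve ratio $1-e^{1-e}-\epsilon$ on all $\eta$-admissible instances, once $\eta$ is small enough;*
2. *there is $\delta>0$ such that, for every $\eta$, on some arbitrarily large $\eta$-admissible instances no strategy with at most $n^\delta$ batches achieves ratio $1-e^{1-e}+\epsilon$.*

*Proof.* If $\sum_ik_i\le K$, concavity gives $\sum_i\ln(1+k_i/K)\le r\ln(1+1/r)\le1$. Theorem 1 with $\beta=1$ and an arbitrarily small error parameter now gives both $\Gamma(r,\eta)\le\rho_r$ and item 2.

For the lower bound, Lemma 8 covers $K\le\eta^{-3/4}$, since $\rho_r<5/6$. For larger $K$, apply Theorem 2(a) with sizes $k_i\in\{\lfloor K/r\rfloor,\lceil K/r\rceil\}$, which are positive once $\eta$ is small. Because $G$ is 1-Lipschitz, rounding the sizes costs at most $r/K\le r\eta^{3/4}$. This proves the limit. Item 1 follows from

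$$G(1)-\rho_r\le1-r\ln(1+1/r)\le\frac1{2r}.\qquad\square$$

Theorems 1 and 2 also match for any prescribed proportions $k_i/K\to\alpha_i$ with sum 1. The product $\prod_i(1+\alpha_i)$ is maximized only by equal proportions. An attacker who varies the batch sizes to avoid detection, as considered in [1], therefore pays a worst-case price that this product determines.

### B. The Budget Needed to Match a Sequential Attack

The Reconnaissance Resistance Score [2] measures vulnerability by the number of requests needed to reach a given benefit. In the same spirit, we ask how many extra requests make up for having few batches.

**Corollary 1.** *Fix $r\ge1$ and $0<\epsilon\le e^{1-e}$, and let*

$$\beta_r(\epsilon)=r\Big(\big(1+\ln(1/\epsilon)\big)^{1/r}-1\Big).$$

*If $\beta>\beta_r(\epsilon)$, then for small enough $\eta$ and large enough $K$, a strategy with $r$ batches and at most $\beta K$ requests obtains $(1-\epsilon)\,\mathrm{OPT}$ on every $\eta$-admissible, $\beta K$-rich instance. If $1\le\beta<\beta_r(\epsilon)$, then for every $\eta$ there are such instances, with $K$ arbitrarily large, on which this is impossible.*

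*Proof.* The number $\beta_r(\epsilon)$ solves $G(r\ln(1+\beta/r))=1-\epsilon$. It is at least $\ln(1+\ln(1/\epsilon))\ge1$. For the first claim, apply Theorem 2(b) with $k_i=\lfloor\beta K/r\rfloor$. For the second, apply Theorem 1 together with $\sum_i\ln(1+k_i/K)\le r\ln(1+\beta/r)$. □

| Batches $r$ | 1 | 2 | 3 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Ratio $\rho_r$ at equal budget | 0.632 | 0.713 | 0.746 | 0.774 | 0.797 | 0.809 | 0.821 |
| Budget factor for 99% (rich instances) | 4.61 | 2.74 | 2.33 | 2.06 | 1.88 | 1.80 | 1.72 |

TABLE I: Worst-case values as $\eta\to0$, computed from Theorem 3 and Corollary 1.

## VI. Conclusion

For admissible instances of Max-Crawling with vanishing link probabilities, we have found the exact worst-case value of every fixed number of batches and every choice of batch proportions. The first few observations of the topology are valuable: two batches already raise the ratio from $0.632$ to $0.713$. The ratio then levels off at $1-e^{1-e}$, and improving on it takes polynomially many batches. A defense that forces an attacker into few batches can therefore remove only a limited share of the benefit in this regime, and Table I quantifies that share.

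Our error terms are asymptotic, and we have not optimized them. We leave open the exact ratio for link probabilities bounded away from zero, and for benefits that violate condition 2 of Definition 1. Retries, and acceptance probabilities that grow with the number of mutual friends, are also outside our analysis.

## References

[1] X. Li, J. D. Smith, and M. T. Thai, "Adaptive reconnaissance attacks with near-optimal parallel batching," in *Proc. IEEE ICDCS*, 2017.

[2] X. Li, J. D. Smith, T. N. Dinh, and M. T. Thai, "Privacy issues in light of reconnaissance attacks with incomplete information," in *Proc. IEEE/WIC/ACM Web Intelligence*, 2016.

[3] A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," *Management Science*, vol. 62, no. 8, 2016.

[4] W. Chen and B. Peng, "On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback," in *Proc. ISAAC*, 2019.

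[5] K. Fujii and S. Sakaue, "Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio," in *Proc. ICML*, 2019.

[6] G. de Azevedo and U. Hennebelle, "Adaptivity gaps for influence maximization: Percolation and depletion," arXiv:2611.39973, 2026.

[7] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *Journal of Artificial Intelligence Research*, vol. 42, 2011.

[8] Y. Chen and A. Krause, "Near-optimal batch mode active learning and adaptive submodular optimization," in *Proc. ICML*, 2013.

[9] H. Esfandiari, A. Karbasi, and V. Mirrokni, "Adaptivity in adaptive submodularity," in *Proc. COLT*, 2021.

[10] A. Agarwal, S. Assadi, and S. Khanna, "Stochastic submodular cover with limited adaptivity," in *Proc. SODA*, 2019.

[11] R. Ghuge, A. Gupta, and V. Nagarajan, "The power of adaptivity for stochastic submodular cover," in *Proc. ICML*, 2021.

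[12] A. Mehta and D. Panigrahi, "Online matching with stochastic rewards," in *Proc. FOCS*, 2012.

[13] Z. Huang and Q. Zhang, "Online primal dual meets online matching with stochastic rewards: Configuration LP to the rescue," in *Proc. STOC*, 2020.

[14] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," in *Proc. SODA*, 2017.

[15] V. Guruswami, R. Manokaran, and P. Raghavendra, "Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph," in *Proc. FOCS*, 2008.

[16] A. Drucker, "High-confidence predictions under adversarial uncertainty," in *Proc. ITCS*, 2012.

[17] F. Chierichetti, M. Giacchini, A. Panconesi, and A. Vattani, "A new impossibility result for online bipartite matching problems," in *Proc. ICALP*, 2025.

[18] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *Journal of the ACM*, vol. 53, no. 3, 2006.
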